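# On relative error and consistency of eigenvalues for principal component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** Akama and Uwano gave a condition under which the sum of the $k$ greatest eigenvalues of a sample covariance matrix is consistent, for Latała populations whose dimension varies with the sample size. Their proof uses VC theory and measure concentration. We prove their theorem from the variance of a sample mean, the Cauchy–Schwarz inequality and a count of dimensions. We compare sample and population eigenvalues through their ratios, so that the matrix defining the population cancels and never has to be estimated. The proof needs weaker hypotheses and bounds the relative errors of all eigenvalues at once.

## 1 Introduction

Let
$$x_1,\ldots,x_n\in\mathbb R^d$$
be independent copies of a centered random vector $x$. The sample and the population covariance matrices are
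$$S=\frac1n\sum_{j=1}^n x_jx_j^\top,\qquad \Sigma=E[xx^\top],$$
with eigenvalues $\ell_1\ge\cdots\ge\ell_d$ and $\lambda_1\ge\cdots\ge\lambda_d$, respectively. In principal component analysis (PCA), the sum $\ell_1+\cdots+\ell_k$ estimates the variance $\lambda_1+\cdots+\lambda_k$ retained by the best $k$-dimensional projection.

This estimate can fail when $d$ grows with $n$. For a standard normal population with $d/n\to c>0$, we have $\lambda_1=1$, whereas $\ell_1$ tends to $(1+\sqrt c)^2$ [7].

Akama and Uwano [2] found a sufficient condition for consistency in the following class. A *Latała distribution* is the law of $x=B\eta$, where $B$ is a real invertible matrix of size $d$ and $\eta=(\eta_1,\ldots,\eta_d)^\top$ has density proportional to
$$\prod_{a=1}^d\exp(-|\eta_a|^{r_a}),\qquad r_1,\ldots,r_d\in[1,2].$$
The dimension $d$, the matrix $B$ and the *rates* $r_a$ may all depend on $n$. In particular, $\lambda_1$ need not converge or stay bounded.

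Our purpose is to give a short proof of their main result.

**Theorem 1.1** (Akama–Uwano [2])**.** *Let the population have a Latała distribution of dimension $d=d(n)$, and assume*
$$\liminf_{n\to\infty}d\lambda_1>0,\qquad \lim_{n\to\infty}\frac dn=\lim_{n\to\infty}\frac{d^2\lambda_1^2}{n}\log\frac nd=0 .$$
*Then, for each positive integer $k\le\liminf_{n\to\infty}d$ and each $\delta>0$,*
$$\lim_{n\to\infty}P\left(\Bigl|\sum_{i=1}^k\ell_i-\sum_{i=1}^k\lambda_i\Bigr|>\delta\right)=0 .$$

The original proof treats the two tails separately. It combines Vapnik's bound for unbounded loss functions, an estimate of the VC dimension of PCA obtained from real algebraic geometry [1], and a concentration inequality for Latała distributions. We know of no second proof in print, but two general methods are close to ours.

- **Absolute errors.** The standard argument in functional data analysis (see [5, Chapter 4] and [8, Section 2.1]) combines Weyl's inequality with the Hilbert–Schmidt estimate $E\|S-\Sigma\|_{\mathrm{HS}}^2\le E\|x\|^4/n$. This is the simplest existing route to Theorem 1.1 known to us. To complete it, one must carry the moments of $\eta$ through $B$ and show that $E\|x\|^4=O(d^2\lambda_1^2)$. Lemmas 4.1 and 5.2 of [2] perform the corresponding task there.

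- **Relative errors.** Ostrowski's theorem [11] bounds the ratios $\ell_i/\lambda_i$ in terms of the sample covariance matrix of the standardized data. Barzilai and Shamir [4, Theorem 5] develop this reduction systematically; see also [10]. For $d\le n$ they combine it with operator norm concentration theorems for sub-Gaussian or bounded vectors. A Latała vector with a rate below $2$ is neither, and for heavier tails they refer to further results of random matrix theory. In spiked models, consistency of the ratios under fourth moment conditions was studied in [12].

We take the use of ratios from the second method and the variance computation from the first. Neither idea is new, and our contribution is to observe that together they prove Theorem 1.1 with less than either method requires. The concentration theorem of the second method is not needed. The estimate involving $B$ in the first method is not needed either, since $B$ cancels. The latter saving is a single step, and it comes with a bound on the error of each $\ell_i$ on its own scale $\lambda_i$. We use no result of [2], and the only fact about eigenvalues that we take for granted is the spectral theorem.

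Section 2 bounds the relative errors, and Section 3 deduces Theorem 1.1. Section 4, which is not part of the proof, discusses the hypotheses.

## 2 Relative error of eigenvalues

We write $y^{(a)}$ for the $a$-th component of a random vector $y$, and $I$ for the identity matrix of size $d$.

**Theorem 2.1.** *Let $x=Ay$, where $A$ is an invertible matrix and $y$ is a centered random vector with*
$$E[yy^\top]=I,\qquad E[(y^{(a)})^4]\le\kappa\quad(a=1,\ldots,d).$$
*Then, for all $n$ and $d$,*
$$E\left[\max_{1\le i\le d}\Bigl(\frac{\ell_i}{\lambda_i}-1\Bigr)^2\right]\le\frac{\kappa d^2}{n}.$$

*Proof.* Put $y_j=A^{-1}x_j$ and
$$W=\frac1n\sum_{j=1}^n y_jy_j^\top,\qquad \Delta=\Bigl(\sum_{a,b=1}^d(W_{ab}-I_{ab})^2\Bigr)^{1/2}.$$
The entry $W_{ab}$ is the average of $n$ independent copies of $y^{(a)}y^{(b)}$. This product has mean $I_{ab}$ and, by the Cauchy–Schwarz inequality, second moment at most $\kappa$. Hence $E[\Delta^2]\le\kappa d^2/n$, and it suffices to show that $|\ell_i/\lambda_i-1|\le\Delta$ for every $i$.

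We have $S=AWA^\top$ and $\Sigma=AA^\top$. For any $v\ne0$, let $u$ be the unit vector $A^\top v/\|A^\top v\|$. Since $\sum_{a,b}u_a^2u_b^2=1$, the Cauchy–Schwarz inequality gives
$$\left|\frac{v^\top Sv}{v^\top\Sigma v}-1\right|=\Bigl|\sum_{a,b=1}^d(W_{ab}-I_{ab})u_au_b\Bigr|\le\Delta. \tag{1}$$

Take orthonormal eigenbases of $S$ and $\Sigma$. The eigenvectors for $\ell_1,\ldots,\ell_i$ span a space of dimension $i$, and those for $\lambda_i,\ldots,\lambda_d$ span a space of dimension $d-i+1$. The two spaces therefore share a unit vector $v$. It satisfies $v^\top Sv\ge\ell_i$ and $v^\top\Sigma v\le\lambda_i$, so (1) gives $\ell_i/\lambda_i\le1+\Delta$. Exchanging $S$ and $\Sigma$ in this construction gives a unit vector with $v^\top Sv\le\ell_i$ and $v^\top\Sigma v\ge\lambda_i$, so $\ell_i/\lambda_i\ge1-\Delta$. ∎

## 3 Consistency of sum of greatest eigenvalues

**Lemma 3.1.** *Every Latała distribution satisfies the assumptions of Theorem 2.1 with one absolute constant $\kappa$.*

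*Proof.* The $\eta_a$ are independent and symmetric. Let $\sigma_a^2=E[\eta_a^2]$, $y^{(a)}=\eta_a/\sigma_a$ and $A=B\operatorname{diag}(\sigma_1,\ldots,\sigma_d)$. Then $x=Ay$, $E[y]=0$, $E[yy^\top]=I$, and
$$E[(y^{(a)})^4]=\frac{m_0m_4}{m_2^2},\qquad\text{where } m_p=\int_{\mathbb R}|t|^pe^{-|t|^{r_a}}\,dt .$$
Since $|t|-1\le|t|^{r_a}\le t^2+1$, each of $m_0,m_2,m_4$ lies between two positive absolute constants. ∎

*Proof of Theorem 1.1.* For all large $n$ we have $k\le d$, and
$$\Bigl|\sum_{i=1}^k\ell_i-\sum_{i=1}^k\lambda_i\Bigr|\le k\lambda_1\max_{1\le i\le d}\Bigl|\frac{\ell_i}{\lambda_i}-1\Bigr| .$$
By Theorem 2.1, Lemma 3.1 and Markov's inequality,
$$P\left(\Bigl|\sum_{i=1}^k\ell_i-\sum_{i=1}^k\lambda_i\Bigr|>\delta\right)\le\frac{\kappa k^2}{\delta^2}\cdot\frac{d^2\lambda_1^2}{n}. \tag{2}$$
Because $d/n\to0$, eventually $\log(n/d)\ge1$. The last hypothesis of the theorem then shows that the right-hand side tends to $0$. ∎

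## 4 Concluding remark

The three asymptotic hypotheses of Theorem 1.1 entered only through their consequence
$$\frac{d^2\lambda_1^2}{n}\to0. \tag{3}$$
Thus (3) alone gives consistency, and even convergence in mean square. This holds for all populations as in Theorem 2.1 with bounded $\kappa$. The components of $y$ may be dependent and need no moments beyond the fourth. Two examples mark the limits of this conclusion.

**Example 4.1.** For the populations of Theorem 2.1, the limit $0$ in (3) cannot be replaced by any positive constant.

Let $c>0$, $n\ge2$, $d=\lceil n^{3/4}\rceil$ and $\lambda=c\sqrt n/d$. Let $s$ be uniform on $\{-1,1\}^d$. Independently of $s$, let $\zeta>0$ satisfy $\zeta^2=\sqrt n$ with probability $1/n$, and $\zeta^2=(n-\sqrt n)/(n-1)$ otherwise. Then $E[\zeta^2]=1$ and $E[\zeta^4]\le2$, so $y=\zeta s$ and $A=\sqrt\lambda\,I$ are admissible with $\kappa=2$.

Here $d^2\lambda_1^2/n=c^2$ and $\lambda_1=\lambda\to0$. With probability $1-(1-1/n)^n\ge1-e^{-1}$, some observation has $\|x_j\|^2=\lambda d\sqrt n=cn$, and then $\ell_1\ge\|x_j\|^2/n=c$. So $\ell_1$ is inconsistent.

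**Example 4.2.** In Theorem 1.1 the integer $k$ is fixed. Inequality (2) also allows $k=k(n)\le d$ whenever $k^2d^2\lambda_1^2/n\to0$, but the theorem would be false for arbitrary $k(n)\le d$.

Take a standard normal population with $d=\lceil n^{2/5}\rceil$, which satisfies all the hypotheses. Bai and Yin [3] proved that, when $d\to\infty$ and $d/n\to0$, the empirical spectral distribution of $\sqrt{n/d}\,(S-I)$ for this population converges weakly, in probability, to the semicircle law on $[-2,2]$. That law gives the interval $(1,2]$ the mass $1/3-\sqrt3/(4\pi)>1/6$. Hence, for $k=\lceil d/6\rceil$, with probability tending to $1$,
$$\sum_{i=1}^k(\ell_i-\lambda_i)\ge\frac d6\sqrt{\frac dn}\ge\frac{n^{1/10}}6 .$$

We do not claim that (3) is necessary for Latała populations. When $\lambda_1$ is bounded, deeper methods give consistency as soon as $\operatorname{tr}\Sigma/n\to0$, under eighth moment conditions [6, Lemma 2.3]. The proof above shows that the range covered by Theorem 1.1 does not require them.
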